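\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Analysis of Weighted AdaGrad with Unified Momentum via the Mean Update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen \textit{et al.} proved that AdaUSM, a weighted coordinate-wise AdaGrad with heavy ball or Nesterov momentum, converges at the rate $\mathcal{O}(\log(T)/\sqrt{T})$ on smooth non-convex stochastic problems when its weights grow polynomially. The main difficulty is that the learning rate depends on the stochastic gradient it multiplies. Their proof and its later simplifications compare the learning rate with a proxy and then absorb the error. We give a proof without that comparison. We write the stochastic gradient as the denominator times the update and take the conditional mean. Two applications of the Cauchy--Schwarz inequality then settle the dependence for all coordinates at once. The complete proof is self-contained and takes about a page. It covers all non-decreasing weights and the whole range of momentum parameters under the original assumptions, and it gives smaller constants.
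\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} subject of this paper is the problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d} f(x),
\end{equation}
where $f$ may be non-convex, $\nabla f$ is $L$-Lipschitz, and $f^*=\inf f$ is finite. At the iterate $x_t$, an algorithm observes only an unbiased estimate $g_t$ of $\nabla f(x_t)$.

AdaGrad \cite{mcmahan,duchi} moves against the vector $u_t=g_t/b_t$, where each coordinate of the denominator $b_t$ records the size of that coordinate in $g_1,\ldots,g_t$. The heavy ball (HB) method \cite{polyak} and Nesterov's accelerated gradient (NAG) \cite{nesterov} reuse past moves. Shen \textit{et al.} \cite{shen} combined these techniques in AdaUSM, which also lets recent gradients weigh more in $b_t$. Their main theorem bounds $(\E\norm{\nabla f(x_\tau)}^{4/3})^{3/2}$ at a uniformly random time $\tau$, assuming only a second moment bound on $g_t$.

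Since $b_t$ depends on $g_t$, the mean of $u_t$ need not be positively correlated with the gradient. The usual remedy, due to Ward \textit{et al.} \cite{ward}, is to design a proxy $\hat b_t$ that is known before $g_t$ is drawn, estimate $1/b_t-1/\hat b_t$, and absorb the error into a descent term. This leads us to ask: \emph{Can the theorem be proved without comparing two learning rates?}

It can, if one expresses the gradient in terms of the update. The identity $g_t=b_tu_t$ is linear in $b_t$, and the effect of one sample on $b_t$ is bounded by $\sqrt{x+y}\le\sqrt{x}+\sqrt{y}$. From this observation we obtain the following.
\begin{itemize}
\item A one-step inequality (Lemma \ref{lem:mean}) that handles the dependence in a few lines, with no difference of reciprocals, Young parameter, case distinction or auxiliary potential.
\item A proof of the main theorem of \cite{shen} from two short lemmas in place of seven. The resulting bound implies the original one with its explicit constants.
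\end{itemize}

{\bf Related Works.}\quad
The proof in \cite{shen} adapts the proxy argument of \cite{ward} to weighted coordinate-wise learning rates. D\'efossez \textit{et al.} \cite{defossez} streamlined that argument for AdaGrad and Adam. Their theorems assume almost surely bounded stochastic gradients and use Adam's form of momentum. Other proxies appear in \cite{faw,jiang,liu}. Wang \textit{et al.} \cite{wang} gave a simple proof under affine noise variance, using the previous learning rate as the proxy together with a telescoping auxiliary function. Hong and Lin \cite{hong} treated the unweighted HB case of AdaUSM under an almost sure noise condition, combining a proxy with the virtual iterate of \cite{ghadimi,yang}. We regard \cite{defossez,wang,hong} as the closest simplifications; see Table \ref{tab} and Section \ref{sec:rel}. Several of these works allow unbounded gradients, which neither \cite{shen} nor we do.

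Proxies have been avoided before for scalar learning rates. One can then divide the descent inequality by the learning rate \cite{kavis,liu}, but this does not carry over to coordinate-wise rates \cite[Remark 4.5]{liu}. Wang and Yurtsever \cite{yurtsever} also work without a proxy, for a scalar delayed rate. With unit batches their non-convex bound gives convergence to a neighborhood of stationarity.

Three of our ingredients are borrowed: the virtual iterate \cite{ghadimi,yang,hong}, the logarithmic bound on the squared updates, and the final use of H\"older's inequality, the last two as in \cite{ward,shen}. We carry out all three in full. The part we have not seen elsewhere is the argument for Lemma \ref{lem:mean}.

\begin{table}[h]
\caption{How the closest analyses handle the dependence of $b_t$ on $g_t$.}
\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Analysis & Momentum & Quantity estimated & Treatment of the error\\
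\midrule
Shen \textit{et al.} \cite{shen} & unified & $1/b_t-1/\hat b_t$ & split in two, one Young inequality for each part\\
D\'efossez \textit{et al.} \cite{defossez} & Adam type & $1/b_t-1/\hat b_t$ & split in two, one Young inequality for each part\\
Wang \textit{et al.} \cite{wang} & none & $1/b_t-1/b_{t-1}$ & Young inequalities and an auxiliary potential\\
Hong and Lin \cite{hong} & HB & $1/b_t-1/\hat b_t$ & absorbed using an almost sure noise bound\\
This paper & unified & effect of $g_t$ on $b_t$ & Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\paragraph{Notations}
Products, quotients, square roots, absolute values and inequalities of vectors are taken coordinate by coordinate. A scalar added to a vector is added to every coordinate. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_\infty$ for the maximum norm. The symbol $\E_t$ stands for expectation given $g_1,\ldots,g_{t-1}$. We abbreviate $G_t=\nabla f(x_t)$ and $\Delta=f(x_1)-f^*$.

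\paragraph{Assumptions}
Besides the conditions on $f$ stated after \eqref{problem}, we use the two assumptions of \cite{shen}. For every $t$,
\begin{itemize}
\item[(\textbf{A1})] $\E_t[g_t]=G_t$;
\item[(\textbf{A2})] $\E_t\norm{g_t}^2\le\sigma^2$.
\end{itemize}

\section{Convergence of AdaUSM}

\subsection{The Algorithm}
Fix $x_1\in\mathbb{R}^d$, parameters $\eta,\epsilon>0$, $0\le\mu<1$ and $0\le\lambda\le1/(1-\mu)$, and weights $0<a_1\le a_2\le\cdots$. Let $A_t=a_1+\cdots+a_t$ and $\bar a_t=A_t/t$. Starting from $v_0=m_0=0$, AdaUSM computes
\begin{equation}\label{alg}
\left\{
\begin{aligned}
&v_t=v_{t-1}+a_tg_t^2,\qquad b_t=\epsilon+\sqrt{v_t/\bar a_t},\qquad u_t=g_t/b_t,\\
&m_t=\mu m_{t-1}-\eta u_t,\\
&x_{t+1}=x_t+m_t+\lambda\mu(m_t-m_{t-1}).
\end{aligned}
\right.
\end{equation}
The choices $\lambda=0$ and $\lambda=1$ give HB and NAG. We use the monotonicity of the weights only through
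\[
w_t:=a_t/\bar a_t\ge1\qquad\text{and}\qquad\bar a_t\ge a_1.
\]

\subsection{Convergence Results}
\begin{theorem}\label{thm}
Run \eqref{alg} under (\textbf{A1}) and (\textbf{A2}), and let $\tau$ be uniform on $\{1,\ldots,T\}$ and independent of the run. Then
\begin{equation}\label{main}
\big(\E\norm{\nabla f(x_\tau)}^{4/3}\big)^{3/2}
\le\frac{\epsilon+\sigma+\sigma\sqrt T}{T}
\left[\frac{(1-\mu)\Delta}{\eta}
+\Big(\frac{\eta L}{(1-\mu)^2}+2\sigma\Big)\,d\log\Big(1+\frac{\sigma^2A_T}{a_1\epsilon^2}\Big)\right].
\end{equation}
\end{theorem}

The proof is in the Appendix. Multiplying all the weights by a constant does not change the iterates, and the proof in \cite{shen} uses the normalization $a_1=1$. With it we recover their theorem, as stated and proved in their appendix.

\begin{corollary}[Main theorem of \cite{shen}]\label{cor}
In the setting of Theorem \ref{thm} with $a_1=1$,
\begin{equation}\label{orig}
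\big(\E\norm{\nabla f(x_\tau)}^{4/3}\big)^{3/2}
\le\frac{\sqrt{2\epsilon^2+2\sigma^2T}}{T}\left[C_1+C_2\log\Big(1+\frac{\sigma^2A_T}{\epsilon^2}\Big)\right],
\end{equation}
where $C_1=\frac{2\Delta}{(1+\lambda\mu)\eta}$ and $C_2=\frac{2\eta(1+2\lambda)^2Ld}{(1+\lambda\mu)(1-\mu)^3}+\frac{4\sigma d}{1-\mu}$.
\end{corollary}
\begin{proof}
We have $\epsilon+\sigma+\sigma\sqrt T\le2\sqrt{2\epsilon^2+2\sigma^2T}$. Also $\lambda\le1/(1-\mu)$ gives $1-\mu\le1/(1+\lambda\mu)$. Hence twice the bracket in \eqref{main} is at most the bracket in \eqref{orig}, term by term.
\end{proof}

\begin{remark}
The consequences drawn in \cite{shen} follow as well. For polynomially growing weights, $\log A_T=\mathcal{O}(\log T)$ and the rate is $\mathcal{O}(d\log(T)/\sqrt T)$. If $B$ is the right side of \eqref{main}, Markov's inequality gives $\norm{\nabla f(x_\tau)}^2\le B/\delta$ with probability at least $1-\delta^{2/3}$. For HB, each of the three terms of \eqref{main} gains a factor $1-\mu$ over \eqref{orig}. This gain comes from the virtual iterate.
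\end{remark}

\begin{remark}
The statement in the body of \cite{shen} has an extra factor $1/\eta$ that is absent from their appendix, and neither statement mentions $a_1=1$. For $\eta\le1$ and $a_1\ge1$ that literal version also follows from \eqref{main}, but in general both corrections are needed. Take $d=T=\epsilon=\sigma=1$, $\mu=\lambda=0$, $x_1=0$, and $f(x)=\rho\sin(x/\rho)$ with exact gradients. The left side of \eqref{orig} is $1$ and the right side is $4\rho/\eta+(4\eta/\rho+8)\log(1+a_1)$. For $a_1=1$ and $\rho=\eta$ this is a constant, so an extra $1/\eta$ makes the bound false for large $\eta$. For $\rho=1$ and $\eta=8$ it tends to $1/2$ as $a_1\to0$, so the weights must be normalized.
\end{remark}

\section{Relationships with Earlier Proofs}\label{sec:rel}

\subsection{Adaptive Learning Rate}
The proxy proofs start from
\[
\E_t[u_t]=G_t/\hat b_t+\E_t\big[(1/b_t-1/\hat b_t)\,g_t\big].
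\]
The proxy must be chosen so that the last term can be absorbed. In \cite[Lemma 4]{shen} and in \cite{defossez}, $\hat b_t$ has $\E_t[g_t^2]$ in place of $g_t^2$. The difference of reciprocals is rationalized and split in two, each part receives its own Young inequality in each coordinate, and coordinates with zero second moment are treated separately. The plainer choice $\hat b_t=b_{t-1}$ of \cite{wang} leads to constants containing the reciprocal of the initial denominator, whereas \eqref{orig} is only logarithmic in $1/\epsilon$.

We start instead from
\[
G_t=c_t\,\E_t[u_t]+\E_t\big[(b_t-c_t)\,u_t\big],
\]
where $c_t$ is $b_t$ with the current sample left out. In the unweighted case $c_t=b_{t-1}$, as in \cite{wang}. We never divide by $c_t$, so its being small does no harm and nothing has to be added to it. The remainder is already a multiple of $u_t$, whose squares have a logarithmic sum. Pairing the identity with the mean update $\E_t[u_t]$ bounds the expected progress from below, and taking its norm bounds the gradient from above. The same two quantities appear in both bounds, and comparing them proves Lemma \ref{lem:mean}.

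\subsection{Momentum}
Lemmas 2, 3 and 7 of \cite{shen} bound $\sum_t\norm{m_t}^2$, unroll a recursion for $\langle G_t,m_t\rangle$, and carry the stochastic error through the resulting double sums. As Hong and Lin \cite{hong} showed for HB, the virtual iterate makes that recursion unnecessary. They still use a Young inequality and a separate bound on $\sum_t\norm{m_t}^2$ (their Lemmas 5.6 and 5.8). Our Lemma \ref{lem:mom} follows their route, but the mean value theorem collects the smoothness error and the momentum lag in one geometric sum. The lemma is deterministic, and $\lambda$ does not appear in its bound.

\section{Conclusions}
The convergence theorem for AdaUSM follows from two estimates of $\langle G_t,u_t\rangle$. Smoothness bounds its sum from above along every path. The conditional mean of $g_t=b_tu_t$ bounds its expectation from below. Both estimates lose only a multiple of the weighted squared updates, whose sum is logarithmic. Working with the denominator instead of its reciprocal removes the most technical step of the earlier proofs, at no cost in assumptions or constants.

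\appendix[Detailed Proof]

We prove two lemmas and then the theorem. All expectations below are finite, by (\textbf{A2}) and the bounds $\norm{u_t}_\infty\le1$ and $\norm{G_t}\le\sigma$.

\subsection{Preliminary Lemmas}

The first lemma handles the dependence of $b_t$ on $g_t$.

\begin{lemma}\label{lem:mean}
Let $c_t=\epsilon+\sqrt{v_{t-1}/\bar a_t}$ and $D_t=\E_t\big[\langle G_t,u_t\rangle+2\sigma w_t\norm{u_t}^2\big]$. Then $D_t\ge0$ and
\[
\norm{G_t}^2\le(\norm{c_t}_\infty+\sigma)\,D_t.
\]
\end{lemma}
\begin{proof}
Put $\bar u=\E_t[u_t]$, $p=\langle c_t\bar u,\bar u\rangle^{1/2}$ and $r=(w_t\E_t\norm{u_t}^2)^{1/2}$. Since $w_t\ge1$, we have $\norm{\bar u}\le r$. The vector $c_t$ is determined by $g_1,\ldots,g_{t-1}$, and subadditivity of the square root gives $0\le b_t-c_t\le\sqrt{w_t}\,|g_t|$. Apply $\E_t$ to $g_t=c_tu_t+(b_t-c_t)u_t$. By (\textbf{A1}), Cauchy--Schwarz and (\textbf{A2}),
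\[
G_t=c_t\bar u+e,\qquad\text{where}\quad\norm{e}\le\sqrt{w_t}\;\E_t\big[\norm{g_t}\,\norm{u_t}\big]\le\sigma r.
\]
Taking the inner product with $\bar u$ gives
\[
D_t=p^2+\langle e,\bar u\rangle+2\sigma r^2\ge p^2+\sigma r^2.
\]
Taking norms and using Cauchy--Schwarz in $\mathbb{R}^2$ gives
\[
\norm{G_t}^2\le\big(\norm{c_t}_\infty^{1/2}\,p+\sigma r\big)^2\le(\norm{c_t}_\infty+\sigma)(p^2+\sigma r^2).\qedhere
\]
\end{proof}

The second lemma handles the momentum and holds along every sample path.

\begin{lemma}\label{lem:mom}
The iterates \eqref{alg} satisfy
\[
\sum_{t=1}^T\langle G_t,u_t\rangle\le\frac{(1-\mu)\Delta}{\eta}+\frac{\eta L}{(1-\mu)^2}\sum_{t=1}^T\norm{u_t}^2.
\]
\end{lemma}
\begin{proof}
Let $\gamma=\eta/(1-\mu)$ and $z_t=x_t+\big(\frac1{1-\mu}-\lambda\big)\mu m_{t-1}$. Then $z_1=x_1$ and
\[
z_{t+1}-z_t=m_t+\frac{\mu}{1-\mu}(m_t-m_{t-1})=-\gamma u_t.
\]
By the mean value theorem, $f(z_t)-f(z_{t+1})=\gamma\langle\nabla f(y_t),u_t\rangle$ for some $y_t$ on the segment $[z_t,z_{t+1}]$. Since $0\le\lambda\le1/(1-\mu)$ and $\mu m_{t-1}=-\eta\sum_{j=1}^{t-1}\mu^ju_{t-j}$, we have
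$\norm{y_t-x_t}\le\gamma\norm{u_t}+\norm{z_t-x_t}\le\gamma\sum_{j=0}^{t-1}\mu^j\norm{u_{t-j}}$.
As $\nabla f$ is $L$-Lipschitz,
\[
\langle G_t,u_t\rangle\le\frac{f(z_t)-f(z_{t+1})}{\gamma}+L\gamma\sum_{j=0}^{t-1}\mu^j\norm{u_{t-j}}\,\norm{u_t}.
\]
Sum over $t$. The first term telescopes to at most $\Delta/\gamma$. In the second, Cauchy--Schwarz gives $\sum_{t=j+1}^T\norm{u_{t-j}}\norm{u_t}\le\sum_{t=1}^T\norm{u_t}^2$ for each $j$, and $\sum_j\mu^j\le1/(1-\mu)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}
\begin{proof}
By Lemma \ref{lem:mean}, $\norm{G_\tau}^{4/3}\le(\norm{c_\tau}_\infty+\sigma)^{2/3}D_\tau^{2/3}$. H\"older's inequality with exponents $3$ and $3/2$ gives
\begin{equation}\label{holder}
\big(\E\norm{G_\tau}^{4/3}\big)^{3/2}\le\Big(\E\big[(\norm{c_\tau}_\infty+\sigma)^2\big]\Big)^{1/2}\cdot\frac1T\sum_{t=1}^T\E D_t.
\end{equation}
For $t\le T$ we have $\E\norm{v_{t-1}/\bar a_t}_\infty\le\sum_{i<t}a_i\E\norm{g_i}^2/\bar a_t\le\sigma^2T$. By the triangle inequality in $L^2$, the first factor in \eqref{holder} is therefore at most $\epsilon+\sigma+\sigma\sqrt T$.

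For the second factor, Lemma \ref{lem:mom} and $w_t\ge1$ give
\begin{equation}\label{sumD}
\sum_{t=1}^T\E D_t\le\frac{(1-\mu)\Delta}{\eta}+\Big(\frac{\eta L}{(1-\mu)^2}+2\sigma\Big)\,\E\sum_{t=1}^Tw_t\norm{u_t}^2.
\end{equation}
Fix a coordinate $k$ and let $s_t=a_1\epsilon^2+v_{t,k}$. Since $\bar a_t\ge a_1$, we have $\bar a_tb_{t,k}^2\ge s_t$, and so
\[
w_tu_{t,k}^2=\frac{a_tg_{t,k}^2}{\bar a_tb_{t,k}^2}\le1-\frac{s_{t-1}}{s_t}\le\log\frac{s_t}{s_{t-1}}.
\]
Sum over $t$ and $k$, and apply Jensen's inequality with $\E v_{T,k}\le\sigma^2A_T$:
\begin{equation}\label{logsum}
\E\sum_{t=1}^Tw_t\norm{u_t}^2\le d\log\Big(1+\frac{\sigma^2A_T}{a_1\epsilon^2}\Big).
\end{equation}
Substituting \eqref{sumD} and \eqref{logsum} into \eqref{holder} yields \eqref{main}.
\end{proof}

\end{document}
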